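# Nearly Linear Sample Size for Joint Linear Chance Constraints under an Unknown Well-conditioned Gaussian Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to build a chance constrained program from data is to join the empirical marginals of the $K$ random parameters by a fitted Gaussian copula. This model has about $K^2/2$ correlations, and learning it in total variation requires at least order $K^2$ observations. We show that joint linear chance constraints can require far fewer. Suppose that the true distribution has arbitrary continuous marginals and a Gaussian copula whose unknown correlation matrix has eigenvalues in $[1/\kappa,\kappa]$. Let $\alpha$ be the risk level, $\varepsilon$ a relative accuracy, and $m$ the number of rows. Then $K/(\alpha\varepsilon^2)+K/\varepsilon^4$ independent observations, times a factor polynomial in $\kappa$ and in the logarithms of the other parameters, suffice for the following to hold with high confidence. The fitted chance constraint at level $(1-\varepsilon)\alpha$ accepts only decisions with true risk at most $\alpha$, and it accepts every decision with true risk at most $(1-2\varepsilon)\alpha$. The guarantee is simultaneous over all systems of $m$ linear inequalities and does not depend on the number of decision variables. For fixed $\kappa$ and $\sqrt\alpha\le\varepsilon\le1/4$, this sample size is optimal up to logarithmic factors. We also show that uniform estimation needs order $K\log^2m$ observations when $m$ is large and $\log m\le\sqrt K$.

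*Key words:* stochastic optimization; joint chance constraints; Gaussian copula; value of data

# 1 Introduction

## 1.1 Motivation and Literature Review

A chance constrained program looks for the cheapest decision that keeps a random system feasible with a prescribed probability:

$$
v(\alpha)=\inf_{x\in X}\Big\{\psi(x):\ \mathbb P\{A(\xi)x\le b(\xi)\}\ge1-\alpha\Big\}. \tag{1}
$$

Here $X\subseteq\mathbb R^n$, the system has $m$ rows, and $A(\xi)$ and $b(\xi)$ are affine in a random vector $\xi\in\mathbb R^K$. In applications, $\mathbb P$ is known only through $N$ observations.

Jiang and Guan [12] study data-driven chance constraints (DCCs), which impose the constraint in (1) for every distribution in a confidence set. For a $\phi$-divergence ball around an estimate $\mathbb P_0$, they prove that the DCC is an ordinary chance constraint under $\mathbb P_0$ at a perturbed risk level $\alpha'$. They measure the value of data by the speed at which $\alpha'$ approaches $\alpha$. They also note two limitations: their radius is only an approximation for continuous distributions, and density estimation needs a great deal of data in high dimension. This leaves the question of how many observations are really needed before a perturbed risk level is both safe and close to $\alpha$. See [14] for a survey of later work.

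Existing answers pay for one of three quantities.

- **The number of decisions.** General guarantees for scenario and sample approximations [4, 17] grow with $n$.
- **The number of rows.** Polyhedra with $m$ rows have VC dimension $O(mK\log 2m)$ [1]. This gives a sample size of $mK/(\alpha\varepsilon^2)$ up to logarithms.
- **The number of model parameters.** One can fit a parametric model and surround it with a divergence ball [15]. Even for normal distributions, however, a small error in total variation requires order $K^2$ observations [7].

More is known for independent coordinates. The product of the empirical marginals estimates the probabilities of all convex sets to a fixed accuracy from $O(K^2)$ observations [3, 11]. Guo et al. [10] obtain nearly linear bounds for marginals with few atoms and for strongly monotone problems. Holzman et al. [11] also allow weak dependence, with a bound that is superexponential in $K$.

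In this paper, both the marginals and the dependence are unknown. We assume that $\mathbb P$ has a Gaussian copula. This model underlies the NORTA method in simulation [5], a standard method for generating wind power scenarios [20], and the nonparanormal model in statistics [16]. We assume no sparsity, no densities and no tail bounds. For continuous marginals and a well-conditioned correlation matrix, we prove that a sample size nearly linear in $K$, polylogarithmic in $m$ and independent of $n$ suffices (Theorem 4). For example, if $m$ and $n$ are at least of order $K^2$ and polynomial in $K$, then each of the three approaches above needs at least order $K^2$ observations, while our bound is $K$ times a power of $\log K$.

The main step is a comparison inequality (Theorem 2). For arbitrary marginals, the risk of a joint linear constraint is stable, in relative terms, under a change of the correlation matrix that is small in *operator* norm. Closeness in total variation would require a small Frobenius norm.

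For normal marginals the rows are jointly normal, and an additive bound of this kind follows from the comparison inequalities of Chernozhukov et al. [6]. For general marginals the rows can be far from normal, and we use a coupling instead. We borrow Kane's argument of charging a point to the first row that it violates [13], and the random grouping of coordinates from [8, 19]. Our Lemma 2 is a version, for general product measures, of the Littlewood–Offord theorem for polytopes of O'Donnell et al. [18]. The separation of large and small summands is also used there. Combining stochastic domination with a Hellinger bound, as we do in Section 2, follows the approach of [10].

## 1.2 Model Settings and Confidence Sets

Let $R$ be a correlation matrix, and let $F=(F_1,\dots,F_K)$ be distributions on $\mathbb R$ with quantile functions $Q_k$. We write $\mathbb G(R,F)$ for the distribution of

$$
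\xi_k=Q_k(\Phi(Z_k)),\quad k=1,\dots,K,\qquad Z\sim\gamma_R:=N(0,R),
$$

where $\Phi$ is the standard normal distribution function. We compare marginals on intervals only:

$$
d(F_k,\hat F_k)=\sup_{I\text{ an interval}}\Big|\sqrt{F_k(I)}-\sqrt{\hat F_k(I)}\Big|.
$$

Given estimates $\hat R$ and $\hat F$, the nominal distribution is $\mathbb P_0=\mathbb G(\hat R,\hat F)$ and the confidence set is

$$
\mathcal D(\delta,\eta)=\big\{\mathbb G(R,F):\ d(F_k,\hat F_k)\le\delta\ \text{ for all }k,\ \ \|R-\hat R\|\le\eta\big\}.
$$

As in [12], we rewrite the system in (1) as $\bar A(x)\xi\le\bar b(x)$. Its violation set then belongs to

$$
\mathcal V_m=\Big\{\textstyle\bigcup_{i=1}^m\{\xi:\bar a_i^\top\xi>\bar b_i\}:\ \bar a_i\in\mathbb R^K,\ \bar b_i\in\mathbb R\Big\}.
$$

The DCC for a violation set $V$ is

$$
\sup_{\mathbb P\in\mathcal D(\delta,\eta)}\mathbb P(V)\le\alpha. \tag{2}
$$

Section 2 treats errors in the marginals, and Section 3 treats errors in the correlations. Section 4 combines them and gives upper and lower bounds on the sample size. Section 5 concludes. The cited results that we use are stated in Appendix A.

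**Notation.** The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Scalar maps act on vectors coordinatewise. For $\sigma\in\{\pm1\}^K$, a set $W$ is *$\sigma$-monotone* if $x\in W$ and $\sigma_k(y_k-x_k)\ge0$ for all $k$ imply $y\in W$. The Hellinger distance is $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$. It bounds the total variation distance, and it bounds the difference between the square roots of the probabilities of any event. Its square is jointly convex and is subadditive on products.

# 2 DCC with Marginal-based Confidence Set

## 2.1 Construction of Confidence Set

Let $\hat F_k$ be the empirical distribution of coordinate $k$ in $N$ independent observations. By Lemma 3 in Appendix A and a union bound, with probability at least $1-\beta/2$,

$$
\max_k d(F_k,\hat F_k)\le\delta_N:=2\sqrt{\frac{\log\big(16K(2N+1)^2/\beta\big)}{N}}. \tag{3}
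$$

## 2.2 Comparison with the Nominal Chance Constraint

Replacing the marginals one at a time gives an error proportional to $K\delta$. We show that the error is in fact about $\sqrt K\delta$. We begin with a continuous form of Kane's argument. Throughout this section, $\ell=\log(2em)$.

**Lemma 1** *Let $\mu$ have density $f=\prod_kf_k$ on $\mathbb R^K$, where each $f_k$ is positive and locally absolutely continuous with $I_k=\int(f_k')^2/f_k<\infty$. For $i=1,\dots,m$, let $W_i$ be a $\sigma_i$-monotone Borel set. Put $W^r=\bigcup_i(W_i-r\sigma_i)$. Then, for $r\ge0$,*

$$
\sqrt{\mu(W^r)}\le\sqrt{\mu(W^0)}+r\Big(\ell\sum_kI_k\Big)^{1/2}.
$$

*Proof:* Partition $W^r$ into the sets

$$
A_i=(W_i-r\sigma_i)\setminus\bigcup_{j<i}(W_j-r\sigma_j).
$$

The translates $A_i+r\sigma_i$ lie in $W^0$, and they are disjoint. Indeed, suppose that $x+r\sigma_i=y+r\sigma_j$ with $x\in A_i$, $y\in A_j$ and $i<j$. Then $\sigma_{ik}(y_k-x_k)=r(1-\sigma_{ik}\sigma_{jk})\ge0$ for all $k$. Hence $y\in W_i-r\sigma_i$, a contradiction.

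It follows that $\mu(W^r)\le\int_{W^0}\max_if(z-r\sigma_i)\,dz$, and so

$$
\sqrt{\mu(W^r)}\le\sqrt{\mu(W^0)}+\Big\|\max_i\big|\sqrt f(\cdot-r\sigma_i)-\sqrt f\big|\Big\|_2 .
$$

Apply this inequality $j$ times with step $r/j$, and let $j\to\infty$. Since $\sqrt f$ has a square integrable weak gradient, its translates are differentiable in $L^2$. We obtain

$$
\sqrt{\mu(W^r)}-\sqrt{\mu(W^0)}\le\frac r2\Big(\mathbb E\max_i(\sigma_i^\top s)^2\Big)^{1/2},\qquad s_k=f_k'/f_k .
$$

Under $\mu$, the $s_k$ are independent and centered. By Jensen's inequality, the expectation does not decrease if we replace $s_k$ by $e_k(s_k-s_k')$, where $s'$ is an independent copy and the $e_k$ are independent random signs. Condition on $s$ and $s'$. Hoeffding's inequality shows that the maximum exceeds $x$ with probability at most $2m\exp(-x/(2\|s-s'\|^2))$. Its conditional mean is therefore at most $2\ell\|s-s'\|^2$. Since $\mathbb E\|s-s'\|^2=2\sum_kI_k$, the claim follows. $\blacksquare$

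**Theorem 1** *Let $R\succeq\lambda I$ with $\lambda>0$. Let $\mathbb P=\mathbb G(R,F)$ and $\mathbb P_0=\mathbb G(R,\hat F)$, where $d(F_k,\hat F_k)\le\delta$ for all $k$ and $0<\delta\le1$. Then every $V\in\mathcal V_m$ satisfies*

$$
\Big(\sqrt{\mathbb P(V)}-\sqrt{\mathbb P_0(V)}\Big)^2\le\frac C\lambda\,K\delta^2\log(e/\delta)\sqrt{\log 2m}.
$$

*Proof:* By symmetry, it suffices to bound $\sqrt{\mathbb P_0(V)}$ from above. Put $L=\sqrt\ell$ and $a=16L\delta^2$. We may assume $a\le1/4$, since otherwise the bound is trivial. For $u\in(0,1)$, write $\bar u=\min\{u,1-u\}$.

**(Conditional independence)** Write $Z=Y+\sqrt\lambda\,g$, where $Y\sim N(0,R-\lambda I)$ and $g\sim N(0,I)$ are independent, and let $U=\Phi(Z)$. Given $Y$, the $U_k$ are independent with densities

$$
f_k(u\mid Y)=\frac{\varphi\big((z-Y_k)/\sqrt\lambda\big)}{\sqrt\lambda\,\varphi(z)},\qquad z=\Phi^{-1}(u),\quad\varphi=\Phi'.
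$$

We have $\mathbb Ef_k(u\mid Y)=1$ and $\partial_u\log f_k=(Y_k-(1-\lambda)z)/(\lambda\varphi(z))$. Given $Z_k=z$, the variable $Y_k$ has mean $(1-\lambda)z$ and variance $\lambda(1-\lambda)$. Since $\bar u\le\sqrt{\pi/2}\,\varphi(z)$, we get

$$
\mathbb E\,\frac{(\partial_uf_k(u\mid Y))^2}{f_k(u\mid Y)}=\frac{1-\lambda}{\lambda\varphi(z)^2}\le\frac2{\lambda\bar u^2}. \tag{4}
$$

**(Matching quantiles)** Fix $k$ and drop it from the notation. For $u\in(0,1)$, let $x=\hat Q(u)$ and write $u=\hat F((-\infty,x))+\tau\hat F(\{x\})$, with $\tau=0$ if $x$ is not an atom. Take one uniform variable $\vartheta$ on $(0,1)$. Let $B_u=(-\infty,x]$ if $\vartheta<\tau$, and $B_u=(-\infty,x)$ otherwise. Also let $B_0=\emptyset$ and $B_1=\mathbb R$.

These half-lines increase with $u$, and $\mathbb E\hat F(B_u)=u$. Define $H(u)=\mathbb EF(B_u)$. The function $(p,q)\mapsto(\sqrt p-\sqrt q)^2$ is convex, and $B_{u'}\setminus B_u$ is an interval. Hence

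$$
\Big|\sqrt{H(u')-H(u)}-\sqrt{u'-u}\Big|\le\delta\qquad(0\le u\le u'\le1). \tag{5}
$$

Moreover, $F((-\infty,x))\le H(u)\le F((-\infty,x])$. Therefore

$$
Q(v)\le\hat Q(u)\ \text{ if }v<H(u),\qquad Q(v)\ge\hat Q(u)\ \text{ if }v>H(u). \tag{6}
$$

Partition $[a,1/2]$ by a geometric progression whose ratio lies in $[\sqrt{1+1/L},\,1+1/L]$. Add the cell $[0,a]$, and reflect the partition about $1/2$. There are at most $CL\log(e/\delta)$ cells. Each has length at least $a/(3L)>\delta^2$, and each $u\in[a,1-a]$ lies in a cell of length at most $\bar u/L$.

Let $\tilde H$ interpolate $H$ linearly on this partition. By (5), $\tilde H$ is an increasing bijection of $[0,1]$. By (5) and convexity,

$$
\Big|\sqrt{\tilde H(u)}-\sqrt u\Big|\le\delta,\qquad\Big|\sqrt{1-\tilde H(u)}-\sqrt{1-u}\Big|\le\delta. \tag{7}
$$

**(Coarse error)** We compare the distributions of $U$ and $\tilde H(U)=(\tilde H_k(U_k))_k$. Given $Y$, a change of variables shows that the Hellinger distance in one coordinate is the $L^2(du)$ norm of

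$$
\Big(\sqrt{f(u\mid Y)}-\sqrt{f(\tilde H(u)\mid Y)}\Big)+\sqrt{f(\tilde H(u)\mid Y)}\Big(1-\sqrt{\tilde H'(u)}\Big).
$$

The expected squared norm of the second term is $\int(1-\sqrt{\tilde H'})^2du$. By (5), each cell contributes at most $\delta^2$ to this integral.

For fixed $u$, inequality (4) bounds the $L^2$ norm over $Y$ of the first term by

$$
\frac1{\sqrt\lambda}\Big(\Big|\log\frac{\tilde H(u)}u\Big|+\Big|\log\frac{1-\tilde H(u)}{1-u}\Big|\Big)\le\frac{C\delta}{\sqrt{\lambda\max\{\bar u,a\}}}.
$$

Here we used (7), the bound $\delta/\sqrt a\le1/4$, and the linearity of $\tilde H$ on the two end cells. Integrating over $u$ and summing over $k$ gives

$$
d_H^2\big(\tilde H(U),U\big)\le CKL\delta^2\log(e/\delta)/\lambda. \tag{8}
$$

**(Fine error)** Let $u\in[a,1-a]$ lie in a cell of length $b\le\bar u/L$. By (5), the function $H(u)-u$ varies by at most $2\delta\sqrt b+\delta^2$ on this cell. Since $\delta\le\frac14\sqrt{\bar u/L}$,

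$$
|H(u)-\tilde H(u)|\le\tfrac94\,\delta\sqrt{\bar u/L}.
$$

By (5) and (7), every $v$ between $H(u)$ and $\tilde H(u)$ satisfies $\bar v\ge\frac9{16}\bar u\ge\delta^2$. Define

$$
w(v)=\min\{\sqrt{\bar v},\,\bar v/\delta\},\qquad\Psi(u)=\int_{1/2}^u\frac{dv}{w(v)}.
$$

Then $\Psi$ maps $(0,1)$ onto $\mathbb R$, and

$$
|\Psi(H(u))-\Psi(\tilde H(u))|\le3\delta/\sqrt L<r:=4\delta/\sqrt L. \tag{9}
$$

The set $W_i=\{y:\bar a_i^\top Q(\Psi^{-1}(y))>\bar b_i\}$ is $\sigma_i$-monotone, where $\sigma_i$ is a sign vector of $\bar a_i$. We have $\mathbb P(V)=\Pr\{\Psi(U)\in W^0\}$. If $U\in[a,1-a]^K$ and $\hat Q(U)$ violates row $i$, then (6) and (9) give $\Psi(\tilde H(U))+r\sigma_i\in W_i$. Therefore

$$
\mathbb P_0(V)\le\Pr\{\Psi(\tilde H(U))\in W^r\}+2Ka. \tag{10}
$$

Given $Y$, the density of $\Psi(U_k)$ at $\Psi(u)$ is $f_k(u\mid Y)w(u)$. Its score is $w'+w\,\partial_u\log f_k$. Since $|w'(u)|\le w(u)/\bar u$, inequality (4) bounds its expected Fisher information by

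$$
\Big(2+\frac4\lambda\Big)\int_0^1\frac{w(u)^2}{\bar u^2}\,du\le\frac C\lambda\log(e/\delta).
$$

Apply Lemma 1 given $Y$, and then take $L^2$ norms over $Y$. Because $r^2\ell=16L\delta^2$, we obtain

$$
\sqrt{\Pr\{\Psi(U)\in W^r\}}\le\sqrt{\mathbb P(V)}+C\sqrt{KL\delta^2\log(e/\delta)/\lambda}.
$$

Combining this with (8) and (10) completes the proof. $\blacksquare$

# 3 DCC with Correlation-based Confidence Set

## 3.1 Construction of Confidence Set

Suppose that the marginal distribution functions are continuous. From observations $\xi^1,\dots,\xi^N$, compute Kendall's rank correlations and their sine transforms:

$$
\hat\tau_{kl}=\binom N2^{-1}\sum_{i<j}\operatorname{sgn}(\xi^i_k-\xi^j_k)\operatorname{sgn}(\xi^i_l-\xi^j_l),\qquad\hat R_{kl}=\sin\Big(\frac\pi2\hat\tau_{kl}\Big).
$$

If $\|R\|\le\kappa$, Lemma 4 in Appendix A shows that, with probability at least $1-\beta/2$,

$$
\|\hat R-R\|\le\eta_N:=C\sqrt{\frac{\kappa K\log(4K/\beta)}N}+C\,\frac{K\log(4K/\beta)}N. \tag{11}
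$$

At the sample sizes of Theorem 4, this event also makes $\hat R$ positive definite.

## 3.2 Comparison with the Nominal Chance Constraint

In terms of the latent vector $z$, a violation set has the form

$$
V=\bigcup_{i=1}^m\{z:S_i(z)>b_i\},\qquad S_i(z)=\sum_{k=1}^Kh_{ik}(z_k), \tag{12}
$$

with $h_{ik}=\bar a_{ik}\,Q_k\circ\Phi$. In this subsection the $h_{ik}$ may be arbitrary real Borel functions. We first show that most points of $V$ violate some row by a margin.

**Lemma 2** *Let $z$ have independent coordinates, and let each $h_{ik}(z_k)$ have median $0$. Let $t,u\ge1$ and $\rho_1,\dots,\rho_m\ge0$. Suppose that*

$$
\sum_k\mathbb E\min\{1,h_{ik}(z_k)^2/\rho_i^2\}\ge t\qquad\text{whenever }\rho_i>0.
$$

*Then the set $V'=\bigcup_i\{S_i>b_i+\rho_i\}$ satisfies*

$$
\Pr\{z\in V\setminus V'\}\le C\sqrt{u/t}\,\Pr\{z\in V\}+9me^{-u}.
$$

*Proof:* Let $T=\lfloor ct\rfloor$ for a small constant $c$. We may assume $T\ge32u$, since otherwise the claim is trivial. Obtain $\tilde z$ from $z$ by redrawing each coordinate independently with probability $1/T$.

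First, we show that

$$
\Pr\{z\notin V',\ \tilde z\in V'\}\le\sqrt{2u/T}\,\Pr\{z\in V'\}+me^{-u}. \tag{13}
$$

Take two independent copies of $z$, and assign the coordinates independently and uniformly to $T$ groups. A vector $x\in\{\pm1\}^T$ selects one of the two copies in each group, which defines a point $z(x)$. Given the copies and the groups, each $S_i(z(x))$ is affine in $x$. Thus $B=\{x:z(x)\in V'\}$ is a union of $m$ halfspaces, with sign vectors $\sigma_1,\dots,\sigma_m$.

For $x\in B$, let $i(x)$ index the first halfspace that contains $x$. On an edge of the cube in direction $j$, give each endpoint $x\in B$ the charge $\sigma_{i(x),j}x_j$.

- If exactly one endpoint is in $B$, its charge is $+1$.
- If both are in $B$ with the same index, their charges cancel.
- If both are in $B$ with different indices, the one with the smaller index has charge $+1$, so the total is nonnegative.

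Let $x$ be uniform, and let $x^{j}$ be $x$ with coordinate $j$ flipped. Summing the charges and using Hoeffding's inequality gives

$$
\sum_j\Pr\{x\notin B,\ x^j\in B\}\le\mathbb E\big[1_B(x)\max_i\sigma_i^\top x\big]\le\sqrt{2Tu}\,\Pr\{x\in B\}+Tme^{-u}.
$$

After averaging over the copies and the groups, $(z(x),z(x^j))$ has the distribution of $(z,\tilde z)$. This proves (13).

Second, fix $i$ with $\rho_i>0$. The difference $S_i(\tilde z)-S_i(z)$ is a sum of independent symmetric variables $X_k$. If a variable $X$ has median $0$ and $X'$ is an independent copy, then $\Pr\{|X-X'|\ge y\}\ge\frac12\Pr\{|X|\ge y\}$. Applying this to $h_{ik}(z_k)$ and then to $X_k$ gives

$$
\sum_k\mathbb E\min\{1,(X_k-X_k')^2/\rho_i^2\}\ge\frac t{4T}\ge\frac1{4c}.
$$

For small $c$, Lemma 5 in Appendix A yields $\Pr\{|\sum_kX_k|\le\rho_i\}\le1/2$. By symmetry, the function

$$
p_i(z)=\Pr\{S_i(\tilde z)-S_i(z)>\rho_i\mid z\}
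$$

has mean at least $1/4$.

We can generate the redrawn set by choosing one of the $T$ random groups. Hence $p_i(z)-\mathbb Ep_i(z)$ is an average, over groupings, of means of $T$ independent centered variables, each with range at most $1$. Jensen's inequality and Hoeffding's lemma give $\mathbb Ee^{y(p_i-\mathbb Ep_i)}\le e^{y^2/(8T)}$ for all real $y$. Therefore

$$
\Pr\{p_i(z)<1/8\}\le e^{-T/32}\le e^{-u}.
$$

Finally, if $z\in V\setminus V'$, then some row has $b_i<S_i(z)\le b_i+\rho_i$. For this row, $\rho_i>0$ and $\Pr\{\tilde z\in V'\mid z\}\ge p_i(z)$. Thus

$$
\Pr\{z\in V\setminus V'\}\le me^{-u}+8\Pr\{z\notin V',\ \tilde z\in V'\},
$$

and (13) finishes the proof. $\blacksquare$

**Theorem 2** *Let $R,R'\succeq\lambda I$ be correlation matrices with $\lambda>0$ and $\|R-R'\|\le\eta$. Let $\Lambda\ge\log(3mK)$. Then every set $V$ of the form (12) satisfies*

$$
|\gamma_R(V)-\gamma_{R'}(V)|\le C\sqrt{\Lambda^3\eta/\lambda}\ \max\{\gamma_R(V),\gamma_{R'}(V)\}+e^{-\Lambda}.
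$$

*Proof:* Put $E=(R'-R)/\lambda$ and $\theta=\eta/\lambda$. Then $E$ has zero diagonal and $\|E\|\le\theta$. We may assume $0<\theta\Lambda^3\le c$, since otherwise the claim is trivial.

Both $\gamma_R$ and $\gamma_{R'}$ contain an independent summand with distribution $N(0,R-\lambda I)$. Conditioning on this summand and rescaling preserves the form (12). Write $\gamma=\gamma_I$. By the symmetry between $R$ and $R'$, it suffices to prove

$$
\gamma(V)-\gamma_{I+E}(V)\le C\sqrt{\Lambda^3\theta}\,\gamma(V)+e^{-\Lambda}. \tag{14}
$$

We will pass from $\gamma$ to $\gamma_{I+E}$ by redrawing a small fraction of the coordinates, and show that this rarely repairs a violated row.

Let $u=C_0\Lambda$ for a large constant $C_0$. Call a quantity *negligible* if it is at most $CmK^2e^{-u}$. We choose $C_0$ so that each negligible quantity below is less than $e^{-\Lambda}/100$. Set

$$
s=\frac1{100u^2},\qquad\omega=\frac\theta{\sqrt s},\qquad q=12\,\omega u=120\,\theta u^2.
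$$

By taking $c$ small, we may assume that $qu$ is below any required absolute constant. In particular, $\theta<s$.

**(The coupling)** Let $\zeta\sim\gamma$, and put

$$
y=\sqrt s\,\zeta,\qquad y'=M\zeta,\qquad M=(sI+E)^{1/2}.
$$

Then $\|M-\sqrt sI\|\le\omega$. Because $E$ has zero diagonal, every $y_k$ and every $y_k'$ has distribution $N(0,s)$. Adding independent $N(0,(1-s)I)$ noise to $y$ and to $y'$ gives $\gamma$ and $\gamma_{I+E}$, respectively. The convex set

$$
\Gamma=\big\{\zeta:\ |y_k|,|y_k'|\le\sqrt{2su}\ \text{ and }\ |y_k-y_k'|\le\omega\sqrt{2u}\ \text{ for all }k\big\}
$$

has probability at least $1-6Ke^{-u}$.

For $\zeta\in\Gamma$, let $\mu_k$ and $\nu_k$ be $N(y_k,1-s)$ and $N(y_k',1-s)$ conditioned on $J=[-2\sqrt u,2\sqrt u]$. Each conditioning removes mass at most $2e^{-u}$. Let $\gamma_1=N(0,1)$. At $x\in J$, the logarithm of the density ratio of $N(y_k,1-s)$ to $\gamma_1$ is at most $xy_k+s\le0.3$. Hence $\mu_k\le2\gamma_1$.

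The function $\log(d\nu_k/d\mu_k)$ is affine on $J$ and vanishes somewhere on $J$. It varies by at most $4\sqrt u\,|y_k-y_k'|/(1-s)\le q/2$. Thus $|d\nu_k/d\mu_k-1|\le q$, and we can write

$$
\nu_k=(1-q)\mu_k+q\pi_k,\qquad\pi_k\le2\mu_k\le4\gamma_1, \tag{15}
$$

where $\pi_k$ is a probability measure.

Given $\zeta\in\Gamma$, draw $z$ from $\bigotimes_k\mu_k$. Obtain $z'$ by redrawing each coordinate $k$ from $\pi_k$, independently with probability $q$. For $\zeta\notin\Gamma$, put $z=z'=0$. The distributions of $z$ and $z'$ are within total variation distance $CKe^{-u}$ of $\gamma$ and $\gamma_{I+E}$, respectively.

**(The margins)** By adjusting the $b_i$, we may assume that each $h_{ik}$ has median $0$ under $\gamma_1$. Let $t_*$ be the least power of two that is at least $\min\{1/q,K\}$. Let $t$ range over $1,2,4,\dots,t_*$. There are at most $2K$ such values, and each satisfies $qt\le2$. Define

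$$
\rho_{it}=\inf\Big\{\rho>0:\ \sum_k\int\min\{1,h_{ik}^2/\rho^2\}\,d\gamma_1\le t\Big\},\qquad V_t=\bigcup_i\{S_i>b_i+\rho_{it}\}.
$$

The sets $V_t$ increase with $t$, and $V_t=V$ if $t\ge K$. If $\rho_{it}>0$, then by continuity the sum equals $t$ at $\rho=\rho_{it}$. Lemma 2 therefore gives

$$
\gamma(V\setminus V_t)\le C\sqrt{u/t}\,\gamma(V)+9me^{-u}. \tag{16}
$$

Fix $i$ and $t$. Let $\chi_k$ be $h_{ik}/\rho_{it}$ clipped to $[-1,1]$, or $\operatorname{sgn}h_{ik}$ if $\rho_{it}=0$. These functions do not depend on $\zeta$, and

$$
\sum_k\|\chi_k\|_{L^2(\gamma_1)}^2\le t. \tag{17}
$$

Put $\Delta=\sum_k(\chi_k(z_k')-\chi_k(z_k))$.

**(The drift)** We claim that, except with negligible probability, $\zeta\in\Gamma$ and all pairs $(i,t)$ satisfy

$$
\sum_k\chi_k(z_k)^2\le4t+u,\qquad\big|\mathbb E[\Delta\mid\zeta,z]\big|\le\frac12. \tag{18}
$$

Given $\zeta\in\Gamma$, the first sum has independent terms in $[0,1]$ and mean at most $2t$. The mean of its exponential is thus at most $e^{4t}$. So the first bound fails with probability at most $e^{-u}$.

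For the second bound, (15) gives

$$
\mathbb E[\Delta\mid\zeta,z]=\sum_k\int\chi_k\,d(\nu_k-\mu_k)-q\sum_k\Big(\chi_k(z_k)-\int\chi_k\,d\mu_k\Big). \tag{19}
$$

By Bernstein's inequality, the last term has absolute value at most $Cq(\sqrt{tu}+u)\le1/4$, except with probability $2e^{-u}$. Up to a negligible error, the first term equals

$$
D(\zeta)=\sum_k\big(\phi_k(y_k')-\phi_k(y_k)\big),\qquad\phi_k(v)=\int\chi_k\big(v+\sqrt{1-s}\,x\big)\,d\gamma_1(x).
$$

Since $y_k$ and $y_k'$ have the same distribution, $\mathbb ED(\zeta)=0$. Also $|D|\le2K$.

Let $p_v$ be the density of $N(v,1-s)$. For $|v|\le1$ and $j=1,2$, we have $\int(\partial_v^jp_v)^2/\varphi\le C$. By the Cauchy–Schwarz inequality,

$$
|\phi_k'(v)|+|\phi_k''(v)|\le C\|\chi_k\|_{L^2(\gamma_1)}\qquad(|v|\le1).
$$

Write $\phi'(y)=(\phi_k'(y_k))_k$. Then

$$
\nabla D=(M-\sqrt sI)\,\phi'(y')+\sqrt s\,\big(\phi'(y')-\phi'(y)\big).
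$$

On $\Gamma$, inequality (17) now gives $\|\nabla D\|\le C\omega\sqrt t\,(1+\sqrt{2su})\le C\omega\sqrt t$.

Since $\Gamma$ is convex, the restriction of $D$ to $\Gamma$ is $C\omega\sqrt t$-Lipschitz. Extend it to $\mathbb R^K$ with the same Lipschitz constant and with values in $[-2K,2K]$. The mean of the extension has absolute value at most $4K\Pr\{\zeta\notin\Gamma\}$, which is negligible. By Gaussian concentration, the extension differs from its mean by at most

$$
C\omega\sqrt{tu}\le C\sqrt\omega\le1/8,
$$

except with probability $2e^{-u}$. Thus the first term of (19) also has absolute value at most $1/4$. A union bound over $(i,t)$ proves (18).

**(Survival of a violation)** Fix $(\zeta,z)$ satisfying (18), with $z\in V_{t_*}$. Let $t$ be the least level with $z\in V_t$. Let $i$ be the first row with $S_i(z)>b_i+\rho_{it}$.

Call a value $x$ of coordinate $k$ *large* if $|h_{ik}(x)|>\rho_{it}$. At a large value, $\chi_k^2=1$. By (15), (17) and (18), the conditional probability that some redrawn coordinate has a large old or new value is at most $q(8t+u)$.

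The same three bounds show that the conditional variance of $\Delta$ is at most $2q(8t+u)$. By (18) and Chebyshev's inequality, the event $\Delta<-1$ has conditional probability at most $8q(8t+u)$.

If neither event occurs, then $S_i(z')=S_i(z)+\rho_{it}\Delta>b_i$. Hence

$$
\Pr\{z'\notin V\mid\zeta,z\}\le9q(8t+u).
$$

A point whose least level is $2t$ lies in $V\setminus V_t$. Consequently, up to a negligible term,

$$
\Pr\{z\in V,\ z'\notin V\}\le\gamma(V\setminus V_{t_*})+9q(8+u)\,\gamma(V)+144\sum_{t<t_*}qt\,\gamma(V\setminus V_t).
$$

Either $V_{t_*}=V$ or $t_*\ge1/q$. Moreover, $\sum_{t<t_*}q\sqrt t\le C\sqrt q$. By (16), the right-hand side is at most $C\sqrt{qu}\,\gamma(V)$ plus a negligible term. Since $qu=120\,\theta u^3$, this proves (14). $\blacksquare$

**Remark 1** *The number $K$ enters Theorem 2 only through $\Lambda$. If $\|E\|$ is a small constant and $\|E\|_F$ is of order $\sqrt K$, then $\gamma_I$ and $\gamma_{I+E}$ become mutually singular as $K$ grows. The same happens if $\|E\|$ is a negative power of $\log K$ and $\|E\|_F$ is of order $\|E\|\sqrt K$. So the theorem cannot be obtained from a bound on a divergence between the two distributions.*

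# 4 The Value of Data

We first show that the DCC (2) lies between two ordinary chance constraints under $\mathbb P_0$.

**Theorem 3** *Let $\alpha,\varepsilon\in(0,1)$, $\Lambda\ge\log(8mK/(\alpha\varepsilon))$, and $\hat R\succeq\lambda I$ with $\lambda>0$. Suppose that $0<\delta\le1$ and*

$$
K\delta^2\log(e/\delta)\le\frac{c\lambda\alpha\varepsilon^2}{\sqrt\Lambda},\qquad\eta\le\frac{c\lambda\varepsilon^2}{\Lambda^3}. \tag{20}
$$

*Then all $\mathbb P\in\mathcal D(\delta,\eta)$ and $V\in\mathcal V_m$ satisfy*

$$
|\mathbb P(V)-\mathbb P_0(V)|\le\varepsilon\max\{\alpha,\mathbb P_0(V)\}. \tag{21}
$$

*In particular, $\mathbb P_0(V)\le(1-\varepsilon)\alpha$ implies (2), and (2) implies $\mathbb P_0(V)\le\alpha$.*

*Proof:* Let $\mathbb P=\mathbb G(R,F)$. Then $R\succeq(\lambda/2)I$. Let $p$, $p_1$ and $p_0$ be the probabilities of $V$ under $\mathbb P$, $\mathbb G(\hat R,F)$ and $\mathbb P_0$. Put $\bar p=\max\{\alpha,p_0\}$.

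For small $c$, Theorem 1 gives $|\sqrt{p_1}-\sqrt{p_0}|\le\varepsilon\sqrt\alpha/10$. Hence $|p_1-p_0|\le\varepsilon\bar p/4$. Theorem 2 gives

$$
|p-p_1|\le\frac\varepsilon8\max\{p,p_1\}+\frac{\varepsilon\alpha}8.
$$

These two bounds imply $\max\{p,p_1\}\le2\bar p$. Therefore $|p-p_0|\le5\varepsilon\bar p/8$. The last statement follows from (21) and from $\mathbb P_0\in\mathcal D(\delta,\eta)$. $\blacksquare$

We can now state the main result.

**Theorem 4** *Let $\mathbb P=\mathbb G(R,F)$, where the marginal distribution functions are continuous and the eigenvalues of $R$ lie in $[1/\kappa,\kappa]$. Let $\alpha,\beta\in(0,1)$, $\varepsilon\in(0,1/2)$ and*

$$
\Lambda=\log\frac{8\kappa mK}{\alpha\beta\varepsilon}.
$$

*Construct $\hat F$ and $\hat R$ as in Sections 2.1 and 3.1 from $N$ independent observations, where*

$$
N\ge CK\Big(\frac{\kappa\Lambda^{5/2}}{\alpha\varepsilon^2}+\frac{\kappa^3\Lambda^7}{\varepsilon^4}\Big). \tag{22}
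$$

*Then, with probability at least $1-\beta$, the matrix $\hat R$ is a correlation matrix and (21) holds for all $V\in\mathcal V_m$. On this event, the perturbed risk level $\alpha'=(1-\varepsilon)\alpha$ satisfies*

$$
\mathbb P(V)\le(1-2\varepsilon)\alpha\ \Longrightarrow\ \mathbb P_0(V)\le\alpha'\ \Longrightarrow\ \mathbb P(V)\le\alpha\qquad\text{for all }V\in\mathcal V_m. \tag{23}
$$

*Proof:* With probability at least $1-\beta$, both (3) and (11) hold. Take $\lambda=1/(2\kappa)$.

The second term of (22) gives $\eta_N\le c\lambda\varepsilon^2/\Lambda^3$. In particular $\hat R\succeq\lambda I$, and $\mathbb P\in\mathcal D(\delta_N,\eta_N)$.

Next, $\delta_N^2\log(e/\delta_N)\le C\log^2(NK/\beta)/N$, and this upper bound decreases for $N\ge8$. At $N_0=C_1\kappa K\Lambda^{5/2}/(\alpha\varepsilon^2)$ we have $\log(N_0K/\beta)\le\log C_1+5\Lambda$. For large $C_1$, it follows that every $N\ge N_0$ satisfies $\delta_N\le1$ and the first condition of (20).

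Theorem 3 now gives (21) and the second implication in (23). For the first, suppose that $\mathbb P(V)\le(1-2\varepsilon)\alpha$. If $\mathbb P_0(V)>\alpha$, then (21) gives $\mathbb P(V)>(1-\varepsilon)\alpha$, a contradiction. Hence $\mathbb P_0(V)\le\alpha$, and (21) gives $\mathbb P_0(V)\le\mathbb P(V)+\varepsilon\alpha\le\alpha'$. $\blacksquare$

**Corollary 1** *On the event of Theorem 4, consider any problem (1) with at most $m$ rows. Let $\hat v$ be its optimal value after $\mathbb P$ and $\alpha$ are replaced by $\mathbb P_0$ and $\alpha'$. Every feasible decision of the new problem is feasible for (1), and*

$$
v(\alpha)\le\hat v\le v\big((1-2\varepsilon)\alpha\big).
$$

This follows directly from (23). The set $X$ and the cost $\psi$ need not be convex, and the problem may be chosen after the data are seen.

The next two propositions give lower bounds within the same model. Their proofs are in Appendices B and C. The first applies to every method of choosing a decision.

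**Proposition 1** *Let $K\ge2$ and $\alpha,\varepsilon\in(0,1/4]$. There are a single-row problem with binary decisions and a family of distributions, with $R=I$ and continuous marginals, that have the following properties. Each distribution admits a decision with risk $(1-2\varepsilon)\alpha$. If $N\le cK/(\alpha\varepsilon^2)$, then for every method there is a distribution in the family under which the method returns a decision with risk above $\alpha$ with probability at least $1/7$.*

When $\varepsilon\ge\sqrt\alpha$, we have $1/\varepsilon^4\le1/(\alpha\varepsilon^2)$. Thus, for fixed $\kappa$, $\beta<1/7$ and $\sqrt\alpha\le\varepsilon\le1/4$, the sample size (22) is optimal up to powers of $\Lambda$.

The second proposition shows that a power of $\log m$ is necessary for uniform estimation.

**Proposition 2** *Let $C\le\log m\le\sqrt K$. Suppose that an estimator based on $N$ observations is, with probability at least $2/3$, within $1/4$ of $\gamma_R(V)$ for all $V\in\mathcal V_m$. If this holds for every correlation matrix $R$ with eigenvalues in $[1/2,3/2]$, then $N\ge cK\log^2m$.*

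In particular, the quadratic sample size returns when $m$ is about $e^{\sqrt K}$. With unknown correlations, no nearly linear bound can hold for all convex sets.

# 5 Conclusion

For continuous marginals and a well-conditioned Gaussian copula, we proved that the fitted chance constraint with a perturbed risk level is safe and nearly optimal in the sense of Corollary 1. The sample size is nearly linear in the number of random parameters and polylogarithmic in the number of rows. When $m$ is polynomial in $K$, this is asymptotically far less data than is needed to learn the distribution.

The results concern growth rates, and we have not optimized the constants or the logarithmic powers. The nominal problem is an ordinary chance constrained program, and we make no claim about the cost of solving it. We do not know whether the term $K/\varepsilon^4$ can be lowered to $K/\varepsilon^2$. We also do not know whether the dependence on the largest eigenvalue of $R$ can be removed, which would extend the nearly linear bound to models with a strong common factor.

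# Appendix A Cited Results

**Lemma 3** (Relative deviations, [2, Theorem 5.1]) *Let $\hat F$ be the empirical distribution of $N$ independent draws from a distribution $F$ on $\mathbb R$. With probability at least $1-\beta$, every interval $I$ satisfies*

$$
|F(I)-\hat F(I)|\le2\sqrt{\max\{F(I),\hat F(I)\}\,\frac{\log(8(2N+1)^2/\beta)}N}.
$$

This combines the two one-sided bounds in [2] with the fact that intervals pick out at most $(2N+1)^2$ subsets of $2N$ points. It bounds $d(F,\hat F)$ because $|\sqrt p-\sqrt q|\le|p-q|/\sqrt{\max\{p,q\}}$.

**Lemma 4** (Wegkamp and Zhao [22, Section 2]) *Let $\hat R$ be the estimator of Section 3.1, computed from $N\ge2$ independent draws from $\mathbb G(R,F)$ with continuous marginals. With probability at least $1-\beta$,*

$$
\|\hat R-R\|\le C\sqrt{\frac{\|R\|K\log(2K/\beta)}N}+C\,\frac{K\log(2K/\beta)}N.
$$

**Lemma 5** (Esseen [9]) *Let $X_1,\dots,X_K$ be independent real random variables, let $X_k'$ be independent copies, and let $\rho>0$. Then*

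$$
\sup_{x\in\mathbb R}\Pr\Big\{\Big|\sum_kX_k-x\Big|\le\rho\Big\}\le C\Big(\sum_k\mathbb E\min\{1,(X_k-X_k')^2/\rho^2\}\Big)^{-1/2}.
$$

# Appendix B Proof of Proposition 1

*Proof:* Form $J=\lfloor K/2\rfloor$ pairs of coordinates. A decision $x\in\{0,1\}^K$ selects one coordinate from each pair and nothing else. The constraint is $\xi^\top x\le K$.

The coordinates are independent. Coordinate $k$ is uniform on $[0,1]$ with probability $e^{-h_k}$, and uniform on $[K+1,K+2]$ otherwise. The risk of $x$ is therefore $1-\exp(-\sum_kh_kx_k)$.

Let $a=-\log(1-(1-2\varepsilon)\alpha)$, so that $\alpha/2\le a\le4\alpha/3$. In each pair, one coordinate is *good*, with $h_k=a/J$, and the other is *bad*, with $h_k=(1+48\varepsilon)a/J$. An unpaired coordinate has $h_k=0$.

Selecting all good coordinates gives risk $(1-2\varepsilon)\alpha$. Selecting the bad coordinate in at least $J/8$ pairs gives

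$$
\sum_kh_kx_k\ge a+6\varepsilon a\ge a+3\varepsilon\alpha>a+\log\Big(1+\frac{2\varepsilon\alpha}{1-\alpha}\Big)=-\log(1-\alpha).
$$

Such a decision has risk above $\alpha$.

Choose the good coordinate of each pair uniformly and independently. Coordinate $k$ can be generated from a Poisson variable with mean $h_k$ by a rule that does not depend on $h_k$. Hence the squared Hellinger distance between a good and a bad coordinate is at most

$$
\frac aJ\big(\sqrt{1+48\varepsilon}-1\big)^2\le\frac{576\,a\varepsilon^2}J.
$$

Swapping the roles within one pair changes the distribution of the sample by a squared Hellinger distance of at most $1152\,Na\varepsilon^2/J$. For small $c$ this is at most $1/4$, so the total variation distance is at most $1/2$.

Every method therefore selects the bad coordinate of each pair with probability at least $1/4$. The fraction of bad selections lies in $[0,1]$ and has mean at least $1/4$. It is thus at least $1/8$ with probability at least $1/7$. Some fixed choice of the good coordinates attains this bound. $\blacksquare$

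# Appendix C Proof of Proposition 2

*Proof:* The hypothesis allows us to assume that $K$ and $m$ are large.

**(A packing)** Consider the symmetric matrices with zero diagonal and off-diagonal entries $\pm1/(C\sqrt K)$. For large $C$, at least half of them have operator norm at most $1$ (see [21, Section 4.4]). By Hoeffding's inequality, the fraction of sign patterns within relative Hamming distance $1/4$ of a given pattern is at most $e^{-K(K-1)/16}$. Greedy selection therefore gives a family of at least $e^{cK^2}$ matrices with

$$
\|A\|\le1,\qquad\|A-A'\|_F^2\ge c_1K\quad(A\ne A').
$$

Put $R_A=I+\theta A$, where $\theta=C_2/\log m\le1/2$ and $C_2$ is a large constant.

**(Separation)** Fix $A\ne A'$, and let $M=I+(A-A')/4$. Under each of $\gamma_{R_A}$ and $\gamma_{R_{A'}}$, the form $z^\top Mz$ has mean in $[K/4,9K/4]$ and variance at most $CK$. The first mean exceeds the second by

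$$
\theta\|A-A'\|_F^2/4\ge c_1\theta K/4.
$$

Note that $\theta K\ge C_2\sqrt K$. For large $C_2$, Chebyshev's inequality gives a level $v>0$ such that

$$
\gamma_{R_{A'}}\{z^\top Mz\le v\}\ge0.95,\qquad\gamma_{R_A}\{z^\top Mz\ge(1+c_2\theta)v\}\ge0.95.
$$

Here $c_2=c_1/27\le1$ does not depend on $C_2$.

Choose $x$ with $1-\Phi(x)=1/(20m)$, so that $x^2\ge\log m$. Draw $\bar a_1,\dots,\bar a_m$ independently from $N(0,M)$, and set $V=\bigcup_i\{z:\bar a_i^\top z>x\sqrt v\}$.

A point with $z^\top Mz\le v$ lies in $V$ with probability at most $1/20$. The function $e^{y^2/2}(1-\Phi(y))$ is decreasing. Hence a point with $z^\top Mz\ge(1+c_2\theta)v$ violates each row with probability at least

$$
\frac{e^{c_2\theta x^2/4}}{20m}\ge\frac3m,
$$

provided that $C_2$ is large. Such a point lies in $V$ with probability at least $1-e^{-3}>0.95$. Averaging over the rows shows that some $V\in\mathcal V_m$ satisfies $\gamma_{R_A}(V)-\gamma_{R_{A'}}(V)\ge0.8$.

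**(Information)** An estimator with uniform error at most $1/4$ therefore identifies $A$. The Kullback–Leibler divergence of $\gamma_{R_A}$ from $\gamma_I$ is at most $\theta^2\|A\|_F^2\le\theta^2K$. Fano's inequality gives $N\theta^2K+\log2\ge cK^2$. Hence $N\ge cK/\theta^2\ge cK\log^2m$. $\blacksquare$
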